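\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\ts}{\tilde\sigma}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{On the optimality of dividend barriers for funds with assets and liabilities under a rolling solvency test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper a company may pay a dividend only if its conditional probability of ruin within the next $T$ years, under the strategy it will actually follow, is at most $\varepsilon$. Since Paulsen (2003), this test has been handled by fixing a level below which no dividends are paid, or by considering only barrier strategies. We compare the lowest barrier that passes the test with \emph{all} strategies that pass it, assuming that the test rules out the unconstrained optimum. We treat two cases.

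(i) The surplus is a diffusion with a smooth, positive and concave drift, whose slope stays below the discount rate $\delta$. The barrier is then optimal if and only if $f'(T)\ge\delta f(T)$, where $f$ is the density of the time of ruin from the barrier.

(ii) Assets and liabilities are imperfectly correlated geometric Brownian motions, as in Avanzi, Chen, Henriksen and Wong (2023). No barrier strategy is then optimal, for any $T$ and $\varepsilon$. If the log funding ratio has non-negative drift, we determine exactly when the barrier is optimal among strategies based on the funding ratio alone. If moreover $f'(T)/f(T)$ exceeds an explicit rate, we bound the value that the barrier gives up.
\end{abstract}

\noindent\textit{Keywords:} Optimal dividends, Solvency, Ruin probability, Dynamic chance constraint, Funding ratio, Stochastic control

\noindent\textit{MSC classes:} 93E20, 91G05, 60J70

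\section{Introduction}

\subsection{Motivation and main contributions}

The strategy that maximises the expected present value of dividends may leave a company with too little capital for its regulator. Regulators usually state their requirement as a probability of failure over a fixed horizon, such as $0.5\%$ over one year in Solvency~II. They also apply it afresh as time passes. This suggests the following \emph{rolling solvency test}: at each dividend payment, the conditional probability of ruin within the next $T$ years must not exceed $\varepsilon$.

That probability depends on the dividends paid during those $T$ years, so the test ties each payment to the ones that follow it. Paulsen (2003) avoided this difficulty by forbidding dividends below a level $\alpha_1$, which can be calibrated to the ruin probability. For a diffusion surplus, he showed that the best strategy is then a barrier at $\max\{\beta_0^*,\alpha_1\}$, where $\beta_0^*$ is the unconstrained optimal barrier. Bai, Hunting and Paulsen (2012) state the test in the form above, and impose it on lump sum barrier strategies. Avanzi, Chen, Henriksen and Wong (2023) proved the analogue of Paulsen's theorem for the funding ratio in the asset and liability model of Gerber and Shiu (2003). Fixed levels are also used by He, Hou and Liang (2008, with reinsurance), Lindensj\"o and Lindskog (2020, with capital injections) and Avanzi, Wong and Zhu (2026, with a liquidation intensity).

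Other papers impose a single constraint on ruin at time $0$; see Hipp (2003), Grandits (2015) and Hern\'andez, Junca and Moreno-Franco (2018). Christensen and Lindensj\"o (2022) study the time inconsistency caused by a constraint on the number of payments. To our knowledge, the rolling test has not been studied over all strategies.

A fixed level is a real restriction, because the test allows payments below it. A company can pay early and pass the test by being more prudent later. In this paper we ask whether it gains by doing so. Let $\alpha_1$ be the lowest barrier that passes the test, and suppose that the test binds, that is, $\alpha_1>\beta_0^*$. Let $f$ be the density of the time of ruin when the company starts at $\alpha_1$ and uses that barrier, and put
\[
r=\frac{f'(T)}{f(T)} .
\]

Our first result (Theorem~\ref{T:diffusion}) concerns a diffusion surplus and a discount rate $\delta$. Under Assumptions \eqref{E:standing} and \eqref{E:drift} on the drift, \emph{the barrier $\alpha_1$ is optimal among all strategies that pass the test if and only if $r\ge\delta$}, and it is then the only optimal strategy. The assumptions cover Brownian motion with positive drift, with or without interest at a rate below $\delta$. The number $r$ acts as the regulator's discount rate. If $r<\delta$, the test gives more credit for future prudence than that prudence costs the shareholders, and they can exploit the difference.

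Our second result (Theorem~\ref{T:AL}) concerns the model of Avanzi et al.\ (2023). With a fixed level, that model reduces to a one-dimensional problem. With the test it does not: \emph{whenever the test binds, no barrier strategy is optimal}. Dividends scale with the liabilities while ruin probabilities do not, so prudence is cheapest when the liabilities are small. If the log funding ratio has non-negative drift, we show that the barrier is optimal among strategies that use only the history of the funding ratio if and only if $\rho\sigma_A\ge\sigma_L$ and $r\ge\hat\delta$, for an explicit rate $\hat\delta$. Under the same drift condition and $r>\hat\delta$, we bound the gain from any other strategy. Where the barrier fails we construct a better strategy, but we do not identify an optimal one.

The set of admissible strategies is defined by constraints at times which the strategy itself selects. We therefore build Lagrange multipliers separately for each competing strategy, on its own payment times. Accumulating multipliers for forward-looking constraints is an idea from the theory of recursive contracts (Marcet and Marimon, 2019). The new point is that log-concavity of $f$ keeps the multipliers non-negative, and turns all the tests with horizon $T$ into a single inequality with exponential weights (Lemma~\ref{L:weights}).

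Section~\ref{S:diffusion} develops the method and treats the diffusion surplus. Section~\ref{S:AL} treats random liabilities, and Section~\ref{S:num} gives numerical illustrations.

\subsection{The surplus process and the deflator}\label{S:setup}

Both cases fit into one framework. Let $(\Omega,\{\F_t\},\Prob)$ satisfy the usual conditions and carry independent $\{\F_t\}$-Brownian motions $B$ and $B^\perp$. A \emph{strategy} is an adapted, non-decreasing, c\`adl\`ag process $D$ with $D_{0-}=0$. The surplus, which in Section~\ref{S:AL} is a funding ratio, follows
\begin{equation}\label{E:Y}
dY_t=\mu(Y_t)\,dt+\sigma(Y_t)\,dB_t-dD_t,\qquad Y_{0-}=y>\alpha_0 ,
\end{equation}
until the time of ruin $\tau=\inf\{t\ge0:Y_t\le\alpha_0\}$. We require $\Delta D_t\le Y_{t-}-\alpha_0$, and both $Y$ and $D$ are constant after $\tau$. The functions $\mu$ and $\sigma>0$ are smooth and Lipschitz on $[\alpha_0,\infty)$. We write $\A u=\frac12\sigma^2u''+\mu u'$.

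Dividends are valued with a deflator $\xi$:
\begin{equation}\label{E:J}
J(y;D)=\E\int_{[0,\infty)}\xi_t\,dD_t,\qquad
\xi_t=\exp\Big(-qt+a_1B_t+a_2B_t^\perp-\tfrac12(a_1^2+a_2^2)t\Big),
\end{equation}
where $q>0$, $a_1$ and $a_2$ are constants. Ordinary discounting is the case $q=\delta$, $a_1=a_2=0$. With $\hat\mu=\mu+a_1\sigma$, we assume throughout that
\begin{equation}\label{E:standing}
\hat\mu(\alpha_0)>0\qquad\text{and}\qquad \sup_{y\ge\alpha_0}\hat\mu'(y)<q .
\end{equation}

\section{The optimal dividend strategy under a rolling solvency test}\label{S:diffusion}

Sections~\ref{S:form}--\ref{S:improve} hold for every deflator \eqref{E:J}. Section~\ref{S:verify} specialises to ordinary discounting.

\subsection{Model formulation}\label{S:form}

Fix $T>0$ and $\varepsilon\in(0,1)$. For a strategy $D$, let
\[
p_t=\Prob(\tau\le t+T\mid\F_t).
\]
This is a bounded submartingale with right-continuous mean, and we take its c\`adl\`ag version. Then $p_S=\Prob(\tau\le S+T\mid\F_S)$ on $\{S<\infty\}$ for every stopping time $S$. We write $\E_S$ for expectation given $\F_S$.

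The strategy is \emph{admissible} if
\begin{equation}\label{E:test}
\int_{[0,\infty)}\ind{p_t>\varepsilon}\,dD_t=0\qquad\text{a.s.}
\end{equation}
The constraint of Paulsen (2003) and Avanzi et al.\ (2023) has the same form, with $\{Y_t<\alpha_1\}$ in place of $\{p_t>\varepsilon\}$. Admissible strategies may be path dependent or randomised. We denote by $J^*(y)$ the supremum of $J(y;D)$ over all of them.

\subsection{Dividends and ruin under a barrier strategy}

The barrier strategy with level $\beta>\alpha_0$ pays $(y-\beta)^+$ at time $0$ and then reflects $Y$ at $\beta$. Let $H$ solve $\frac12\sigma^2H''+\hat\mu H'=qH$ with $H(\alpha_0)=0$ and $H'(\alpha_0)=1$. The value of the barrier strategy is
\[
G^\beta(y)=\frac{H(y\wedge\beta)}{H'(\beta)}+(y-\beta)^+ .
\]
Under \eqref{E:standing} we have $H'>0$, and $H''$ has exactly one zero $\beta_0^*\in(\alpha_0,\infty)$, where it passes from negative to positive values. Without a constraint, the barrier $\beta_0^*$ is optimal. These facts are due to Shreve, Lehoczky and Gaver (1984); see also Christensen and Lindensj\"o (2022, Section~2) and, for assets and liabilities, Decamps, De Schepper and Goovaerts (2009).

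Let $\psi(s,y;\beta)$ be the probability of ruin by time $s$ under the barrier $\beta$. For $y\in[\alpha_0,\beta]$, let $w(y;\beta)$ be the probability that the uncontrolled surplus reaches $\beta$ before $\alpha_0$.

\begin{lemma}\label{L:ruin}
On $(0,\infty)\times[\alpha_0,\beta]$ the function $\psi$ is smooth and satisfies $\partial_s\psi=\A\psi$, $\psi(s,\alpha_0;\beta)=1$ and $\partial_y\psi(s,\beta;\beta)=0$. Moreover:
\begin{enumerate}
\item The density $f(s;\beta)=\partial_s\psi(s,\beta;\beta)$ is positive and log-concave on $(0,\infty)$, and $f(0+;\beta)=0$.
\item $\partial_s\psi(s,y;\beta)\ge w(y;\beta)f(s;\beta)$ for all $s>0$ and $y\in[\alpha_0,\beta]$.
\item The map $\beta\mapsto\psi(T,\beta;\beta)$ is continuous and decreases strictly from $1$ to $0$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{A:ruin}.
\end{proof}

Define $\alpha_1$ by
\begin{equation}\label{E:alpha1}
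\psi(T,\alpha_1;\alpha_1)=\varepsilon .
\end{equation}
Under the barrier $\beta$ we have $p_t=\psi(T,\beta;\beta)$ whenever a dividend is paid. Hence that barrier is admissible if and only if $\beta\ge\alpha_1$. If $\alpha_1\le\beta_0^*$, the unconstrained optimum is admissible and there is nothing to decide. From now on we assume that the test binds:
\begin{equation}\label{E:binds}
\alpha_1>\beta_0^* .
\end{equation}

We write $b=\alpha_1$ and $G=G^b$, and we drop the argument $b$ from $\psi$, $f$ and $w$. Note that $\psi(s,y)=\psi(s,b)$ for $y>b$. Put
\[
c(y)=qG(y)-\hat\mu(y),\qquad c_0=c(b)=\tfrac12\sigma^2(b)G''(b-).
\]
By \eqref{E:binds} we have $c_0>0$, and by \eqref{E:standing} the function $c$ is strictly increasing on $[b,\infty)$. Put also
\begin{equation}\label{E:rk}
r=\frac{f'(T)}{f(T)},\qquad k(t)=\frac{f(T-t)}{f(T)}\ \text{ for }0\le t<T,\qquad k(t)=0\ \text{ for }t\ge T .
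\end{equation}

For a continuous function $F$ on $[\alpha_0,b]$, the solution of $\frac12\sigma^2u'+\mu u=-F$ with $u(b)=0$ is
\begin{equation}\label{E:I}
(IF)(y)=\int_y^b\frac{2F(z)}{\sigma^2(z)}\exp\Big(\int_y^z\frac{2\mu(x)}{\sigma^2(x)}\,dx\Big)dz .
\end{equation}
Let $h=Iw$ on $[\alpha_0,b]$ and $h=0$ on $(b,\infty)$. Then $h>0$ on $[\alpha_0,b)$. The equation for $\psi$ says that $-\partial_y\psi=I(\partial_s\psi)$ on $[\alpha_0,b]$. Part 2 of Lemma~\ref{L:ruin} therefore gives
\begin{equation}\label{E:gradient}
-\partial_y\psi(s,y)\ge f(s)h(y)\ge0,\qquad s>0,\ y\ge\alpha_0 .
\end{equation}

\subsection{Verification lemma}

Let $D^c$ be the continuous part of $D$. For a continuous function $u$, let $u\circ dD$ be the measure on $[0,\infty)$ with continuous part $u(Y_t)\,dD_t^c$ and with an atom of size $\int_{Y_t}^{Y_{t-}}u(z)\,dz$ at each jump time $t$. Define
\[
dA_t=h\circ dD_t,\qquad dO_t=\ind{Y_t>b}\,dt .
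\]
Thus $A$ measures the dividends paid below $b$, and $O$ measures the time spent above $b$. Integrals without limits are over $[0,\infty)$.

We will apply It\^o's formula to $G$ and $\psi$. Both are $\mathscr C^1$, and their second derivatives in $y$ are locally bounded and continuous except at $b$. By the occupation time formula, $Y$ spends no Lebesgue time at $b$. Hence It\^o's formula holds in its usual form, by mollification.

The first two lemmas compare an arbitrary strategy with the barrier $b$, in value and in ruin probability.

\begin{lemma}\label{L:value}
If $\E\int\xi_t\,(1-G')^+\circ dD_t<\infty$, then
\begin{equation}\label{E:value}
J(y;D)\le G(y)+\E\int\xi_t\,(1-G')^+\circ dD_t-\E\int\xi_t\,c(Y_t)\,dO_t .
\end{equation}
If $Y$ is bounded and $\E\int\xi_t\,|1-G'|\circ dD_t<\infty$, then \eqref{E:value} holds with equality when $(1-G')^+$ is replaced by $1-G'$.
\end{lemma}

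\begin{proof}
The function $\frac12\sigma^2G''+\hat\mu G'-qG$ equals $0$ below $b$ and $-c$ above $b$. It\^o's formula gives
\[
\xi_tG(Y_t)+\int_{[0,t]}\xi_s\,dD_s+\int_0^t\xi_sc(Y_s)\,dO_s
=G(y)+\int_{[0,t]}\xi_s\,(1-G')\circ dD_s+M_t ,
\]
where $M$ is a local martingale. For \eqref{E:value}, use $G\ge0$, localise and apply monotone convergence. If $Y$ is bounded, then $M$ is a martingale and $\E[\xi_tG(Y_t)]\le Ce^{-qt}\to0$, which gives the equality.
\end{proof}

In particular, $J(y;D)\le G(y)$ for every strategy whose payments never leave the surplus below $b$. This is the known result for a fixed level, and it covers all admissible barrier strategies.

\begin{lemma}\label{L:prob}
Let $D$ be a strategy and $S$ a stopping time. On $\{S<\tau\}$,
\begin{equation}\label{E:plower}
p_S\ge\varepsilon+f(T)\,\E_S\Big[\int_{[S,\infty)}k(t-S)\,dA_t-\int_S^\infty k(t-S)\,dO_t\Big].
\end{equation}
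If $Y_t\ge b$ for $dD$-almost every $t>S$, then on $\{S<\tau\}$,
\begin{equation}\label{E:pexact}
p_S=\psi(T,Y_S)-f(T)\,\E_S\int_S^\infty k(t-S)\,dO_t .
\end{equation}
\end{lemma}

\begin{proof}
Take $s>T$ and let $\bar S=(S+T)\wedge\tau$. Apply It\^o's formula to $\psi(s+S-t,Y_t)$ on $[S,\bar S]$, including the jump at $S$. The function $(\A-\partial_s)\psi$ equals $0$ below $b$ and $-f$ above $b$. The stochastic integral has a bounded integrand, because $\partial_y\psi$ vanishes above $b$ and the time argument stays in $[s-T,s]$. Hence
\begin{align*}
\E_S\,\psi(s+S-\bar S,Y_{\bar S})=\psi(s,Y_{S-})
&+\E_S\int_{[S,S+T]}\big(-\partial_y\psi(s+S-t,\cdot)\big)\circ dD_t\\
&-\E_S\int_S^{S+T}f(s+S-t)\,dO_t .
\end{align*}

Let $s\downarrow T$. The random variable on the left equals $1$ if $\tau\le S+T$. Otherwise it equals $\psi(s-T,Y_{S+T})$, which tends to $0$. So the left side tends to $p_S$. The last term converges by bounded convergence.

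By \eqref{E:gradient}, we have $\psi(T,Y_{S-})\ge\varepsilon$, and the middle term is at least $\E_S\int_{[S,S+T]}f(s+S-t)\,dA_t$. Fatou's lemma gives \eqref{E:plower}. Under the hypothesis of \eqref{E:pexact}, the middle term reduces to its atom at $S$, which is $\psi(s,Y_S)-\psi(s,Y_{S-})$.
\end{proof}

So each payment below $b$ must be backed by time spent above $b$ during the next $T$ years. The same time can back many payments, and the next lemma combines these overlapping obligations.

\begin{lemma}\label{L:weights}
Let $D$ be admissible. Let $\eta\ge0$ be an adapted c\`adl\`ag process such that $e^{rt}\eta_t$ is non-decreasing. Then
\[
\E\int\eta_t\,dA_t\le\E\int\eta_t\,dO_t .
\]
\end{lemma}

\begin{proof}
It is enough to show that, for every stopping time $S$,
\begin{equation}\label{E:exp}
\E\int_{[S,\infty)}e^{-rt}\,dA_t\le\E\int_S^\infty e^{-rt}\,dO_t .
\end{equation}
Indeed, the stopping times $S^x=\inf\{t:e^{rt}\eta_t\ge x\}$ satisfy $\eta_t=e^{-rt}\int_0^\infty\ind{t\ge S^x}\,dx$, so the lemma follows by integrating \eqref{E:exp} over $x$.

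Let $K(t)=e^{rt}k(t)$. This function is continuous, equals $1$ at $0$, is positive on $[0,T)$ and vanishes on $[T,\infty)$. Since $f$ is log-concave,
\[
(\log K)'(t)=\frac{f'(T)}{f(T)}-\frac{f'(T-t)}{f(T-t)}\le0,\qquad 0\le t<T,
\]
so $K$ is non-increasing. Let $\omega$ be its modulus of continuity.

\emph{Step 1: the test dates.} Fix $\theta>0$ and define the stopping times
\[
S_1=\inf\{t\ge S:D_t>D_{S-}\},\qquad S_{n+1}=\inf\{t\ge S_n+\theta:D_t>D_{(S_n+\theta)-}\}.
\]
On $[S,\infty)$, the measures $dD$ and $dA$ are carried by the intervals $[S_n,S_n+\theta)$. If $S_n<\infty$, every interval $[S_n,S_n+u)$ with $u>0$ has positive $dD$-measure. By \eqref{E:test} it contains a time at which $p\le\varepsilon$. Right-continuity gives $p_{S_n}\le\varepsilon$, and in particular $S_n<\tau$. Multiplying \eqref{E:plower} by $e^{-rS_n}$, we obtain on $\{S_n<\infty\}$
\begin{equation}\label{E:local}
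\E_{S_n}\int_{[S_n,\infty)}K(t-S_n)e^{-rt}\,dA_t\le\E_{S_n}\int_{S_n}^\infty K(t-S_n)e^{-rt}\,dO_t .
\end{equation}

\emph{Step 2: the multipliers.} Put $\ell_n=0$ if $S_n=\infty$, and otherwise define $\ell_n$ recursively by the first of the formulas
\[
\ell_n=1-\sum_{j<n}\ell_jK(S_n-S_j),\qquad \Lambda_t=\sum_{j:\,S_j\le t}\ell_jK(t-S_j).
\]
Each $\ell_n$ is $\F_{S_n}$-measurable, and $\Lambda_{S_n}=1$ when $S_n<\infty$. If $\ell_1,\dots,\ell_n\ge0$, then $\Lambda$ is non-increasing on $[S_n,S_{n+1})$, and so $\ell_{n+1}\ge0$. By induction all $\ell_n$ are non-negative and $0\le\Lambda_t\le\ind{t\ge S}$. Multiply \eqref{E:local} by $\ell_n$, take expectations and sum over $n$. This gives
\begin{equation}\label{E:summed}
\E\int\Lambda_te^{-rt}\,dA_t\le\E\int\Lambda_te^{-rt}\,dO_t\le\E\int_S^\infty e^{-rt}\,dO_t .
\end{equation}

\emph{Step 3: the limit.} For every $t$,
\[
K(T/2)\sum_{j:\,t-T/2\le S_j\le t}\ell_j\le\Lambda_t\le1 .
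\]
So the multipliers with $S_j\in[S_n-T,S_n]$ add up to at most $2/K(T/2)$. Only these contribute to $\Lambda$ on $[S_n,S_n+\theta)$, and hence
\[
\Lambda_t\ge1-\frac{2\omega(\theta)}{K(T/2)}\qquad\text{for }t\in[S_n,S_n+\theta).
\]
Inserting this in \eqref{E:summed} and letting $\theta\downarrow0$ proves \eqref{E:exp}.
\end{proof}

\begin{lemma}[Verification lemma]\label{L:verification}
Let $\chi$ be a positive, continuous, non-increasing function on $[\alpha_0,\infty)$ such that
\begin{equation}\label{E:vercond}
1-G'(z)\le c_0\,\chi(z)h(z),\qquad z\in[\alpha_0,b].
\end{equation}
For an admissible strategy $D$, let $\eta_t=\sup_{0\le s\le t}e^{-r(t-s)}\xi_s\chi(Y_s)$. If $\E\int\eta_t\,dO_t<\infty$, then
\[
J(y;D)\le G(y)+\E\int\big(c_0\eta_t-c(Y_t)\xi_t\big)\,dO_t .
\]
\end{lemma}

\begin{proof}
We have $G'=1$ above $b$, and $\chi(z)\le\chi(Y_t)$ for $z\in[Y_t,Y_{t-}]$. Hence
\[
\xi_t\,(1-G')^+\circ dD_t\le c_0\,\xi_t\chi(Y_t)\,dA_t\le c_0\,\eta_t\,dA_t .
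\]
The process $e^{rt}\eta_t$ is adapted, c\`adl\`ag and non-decreasing. The result follows from Lemmas~\ref{L:weights} and~\ref{L:value}.
\end{proof}

\subsection{A strategy that improves on the barrier}\label{S:improve}

Time spent just above $b$ at date $t$ costs the shareholders in proportion to $\xi_t$. It helps a test taken at date $0$ in proportion to $k(t)$. If $\xi_t<k(t)$ can occur at the barrier, the company can pay a special dividend and back it with a later dividend holiday.

Let $\bar Y$ be the surplus under the barrier $b$, started at $b$ and stopped at ruin.

\begin{lemma}\label{L:improve}
Suppose that
\begin{equation}\label{E:cheap}
\Prob\big(\bar Y_t=b\text{ and }\xi_t<k(t)\text{ for some }t>0\big)>0 .
\end{equation}
Then for every $y>\alpha_0$ there is an admissible strategy with $J(y;D)>G(y)$. If $a_2=0$, it can be chosen adapted to the filtration of $B$.
\end{lemma}

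\begin{proof}
We first take $y=b$.

\emph{Step 1: the holiday.} By \eqref{E:cheap} there are $t_0>0$ and $\vartheta_0\in(0,1)$ such that
\[
S'=\inf\{t\ge t_0:\bar Y_t=b,\ \xi_t\le\vartheta_0k(t)\}
\]
is finite with positive probability. Choose $\vartheta\in(\vartheta_0,1)$ and $b'>b$ with $\vartheta c(b')<c_0$. On $\{S'<\infty\}$, let $\hat Y$ be the uncontrolled surplus started from $b$ at time $S'$, and put
\[
S''=\inf\{t\ge S':\hat Y_t\notin(\alpha_0,b')\text{ or }\xi_t\ge\vartheta k(t)\}.
\]
Then $S'<S''<T$. For $\theta\in[0,T]$, let
\[
\Gamma(\theta)=\ind{S'<\infty}\int_{S'}^{S''\wedge(S'+\theta)}k(t)\ind{\hat Y_t>b}\,dt .
\]
A non-degenerate diffusion started at $b$ enters $(b,\infty)$ immediately, so $\E\,\Gamma(T)>0$.

\emph{Step 2: the strategy.} For small $x>0$, let $E_x$ be the event that the uncontrolled surplus started at $b-x$ reaches $b$ before time $t_0$ and before ruin. Then $\Prob(E_x)\to1$ as $x\downarrow0$.

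The strategy pays $x$ at time $0$ and then uses the barrier $b$, with one exception. On $E_x\cap\{S'<\infty\}$ it pays nothing from $S'$ until $S''\wedge(S'+\theta)$. It then pays any excess over $b$ and returns to the barrier.

Until the holiday, $Y$ and $\bar Y$ solve the same reflected equation. By pathwise uniqueness, $Y\le\bar Y\le b$, and the two paths coincide once they have met. So on $E_x$ they meet before $t_0$, and $Y=\hat Y$ during the holiday. Therefore
\[
R(x,\theta):=\E\int k(t)\,dO_t=\E\big[\mathbf 1_{E_x}\Gamma(\theta)\big].
\]
This is continuous in $\theta$ and vanishes at $\theta=0$, while $R(x,T)\to\E\,\Gamma(T)>0$ as $x\downarrow0$. For small $x$ we can thus choose $\theta=\theta(x)$ such that
\begin{equation}\label{E:match}
f(T)\,R(x,\theta)=\psi(T,b-x)-\varepsilon .
\end{equation}

\emph{Step 3: admissibility.} By \eqref{E:pexact} and \eqref{E:match}, $p_0=\varepsilon$. For any stopping time $S$, \eqref{E:pexact} also gives $p_S\le\varepsilon$ on $\{S<\infty,\,Y_S\ge b\}$. By the optional section theorem, almost surely $p_t\le\varepsilon$ for all $t$ with $Y_t\ge b$. All payments after time $0$ leave the surplus at $b$, so \eqref{E:test} holds.

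\emph{Step 4: the gain.} We have $\partial_y\psi(T,b)=0$ and $\frac12\sigma^2(b)\,\partial_y^2\psi(T,b-)=f(T)$. Also $G'(b)=1$ and $\frac12\sigma^2(b)G''(b-)=c_0$. Taylor's formula gives
\[
R(x,\theta)=\frac{x^2}{\sigma^2(b)}+o(x^2),\qquad \int_{b-x}^b(1-G'(z))\,dz=\frac{c_0x^2}{\sigma^2(b)}+o(x^2).
\]
During the holiday, $\xi_tc(Y_t)\le\vartheta c(b')k(t)$ whenever $Y_t>b$. The equality in Lemma~\ref{L:value} now yields
\[
J(b;D)-G(b)\ge\big(c_0-\vartheta c(b')\big)\frac{x^2}{\sigma^2(b)}+o(x^2),
\]
which is positive for small $x$.

If $y>b$, add $y-b$ to the payment at time $0$. If $y<b$, pay nothing until the first time $\tau_b$ at which the surplus reaches $b$, and then start the strategy above. No test applies before $\tau_b$, and the gain is multiplied by $\E[\xi_{\tau_b};\tau_b<\tau]=G(y)/G(b)>0$. If $a_2=0$, the construction uses only $B$.
\end{proof}

\subsection{Verification of the conditions under ordinary discounting}\label{S:verify}

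Now let $\xi_t=e^{-\delta t}$, so that $q=\delta$ and $\hat\mu=\mu$. We use the condition
\begin{equation}\label{E:drift}
\tfrac12\sigma^2\mu''+\mu\mu'\le\delta\mu\qquad\text{on }[\alpha_0,\alpha_1].
\end{equation}
Given \eqref{E:standing}, it holds whenever $\mu$ is non-negative and concave on $[\alpha_0,\alpha_1]$, for any $\sigma$. An example is $\mu(y)=\mu_0+\mu_1(y-\alpha_0)$ with $\mu_0>0$ and $0\le\mu_1<\delta$.

\begin{lemma}\label{L:cond1}
Under \eqref{E:drift}, condition \eqref{E:vercond} holds with $\chi=1$.
\end{lemma}

\begin{proof}
On $[\alpha_0,b]$ we have $(\A-\delta)c=-(\A-\delta)\mu\ge0$. Also $c(\alpha_0)=-\mu(\alpha_0)<0<c_0$. If $S$ is the exit time from $(\alpha_0,b)$ of the uncontrolled surplus started at $z$, then
\[
c(z)\le\E\big[e^{-\delta S}c(Y_S)\big]\le c_0w(z).
\]
The function $u=1-G'$ satisfies $u(b)=0$ and $\frac12\sigma^2u'+\mu u=\mu-\delta G=-c$. Hence $u=Ic\le c_0Iw=c_0h$.
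\end{proof}

\begin{theorem}\label{T:diffusion}
Let $\xi_t=e^{-\delta t}$ and $y>\alpha_0$. Assume \eqref{E:standing} and \eqref{E:drift}, and that $\alpha_1>\beta_0^*$. The barrier strategy with level $\alpha_1$ is optimal among all strategies satisfying \eqref{E:test} if and only if
\begin{equation}\label{E:criterion}
f'(T)\ge\delta f(T).
\end{equation}
If \eqref{E:criterion} holds, it is the only optimal strategy. If \eqref{E:criterion} fails, no barrier strategy is optimal, and this conclusion does not need \eqref{E:drift}.
\end{theorem}

\begin{proof}
Suppose that $r\ge\delta$, and let $D$ be admissible. With $\chi=1$ we have $\eta_t=e^{-\delta t}$ in Lemma~\ref{L:verification}. By that lemma and Lemma~\ref{L:cond1},
\[
J(y;D)\le G(y)-\E\int e^{-\delta t}\big(c(Y_t)-c_0\big)\,dO_t\le G(y).
\]
If $J(y;D)=G(y)$, then $O\equiv0$, because $c>c_0$ above $b$. Lemma~\ref{L:weights} then gives $A\equiv0$. By right-continuity $Y_t\le b$ for all $t\ge0$. Since $h>0$ below $b$, the measure $dD$ is carried by $\{Y_t=b\}$. So $(Y,D)$ solves the Skorokhod reflection problem at $b$, whose solution is unique.

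Suppose that $r<\delta$. Then $k(t)=1-rt+o(t)$ exceeds $e^{-\delta t}$ for all small $t>0$. The process $\bar Y$ returns to $b$ at arbitrarily small positive times, so \eqref{E:cheap} holds. Lemma~\ref{L:improve} gives $J^*(y)>G(y)$, whereas every admissible barrier has value at most $G(y)$.
\end{proof}

\begin{remark}
Since $f$ is log-concave, \eqref{E:criterion} says that $e^{-\delta s}f(s)$ is non-decreasing on $(0,T]$. So the barrier is optimal exactly when the regulator's horizon ends no later than the peak of the discounted ruin density.
\end{remark}

\begin{remark}
The strategy of Lemma~\ref{L:improve} requires the company to commit to the holiday. The barrier strategy involves no such promise. Under \eqref{E:criterion} it is optimal from every initial surplus, so the company never wishes to revise it.
\end{remark}

\section{When liabilities are random}\label{S:AL}

\subsection{The model with assets and liabilities}

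As in Gerber and Shiu (2003) and Avanzi et al.\ (2023), let assets $X_1$ and liabilities $X_2$ follow
\begin{align*}
dX_1&=\mu_AX_1\,dt+\sigma_AX_1\,dW_1-dD^\pi,\\
dX_2&=\mu_LX_2\,dt+\sigma_LX_2\big(\rho\,dW_1+\sqrt{1-\rho^2}\,dW_2\big).
\end{align*}
Here $W_1$ and $W_2$ are independent Brownian motions, $D^\pi$ is the cumulative dividend, and
\begin{equation}\label{E:ALassume}
\sigma_A>0,\qquad\sigma_L>0,\qquad|\rho|<1,\qquad\mu_L<\mu_A<\delta .
\end{equation}
Ruin occurs when the funding ratio $Y=X_1/X_2$ reaches $\alpha_0>0$. The objective is $\E\int e^{-\delta t}\,dD^\pi_t$. By scaling we may take $X_2(0)=1$.

Put
\begin{gather*}
\ts^2=\sigma_A^2+\sigma_L^2-2\rho\sigma_A\sigma_L,\qquad
m=\mu_A-\mu_L-\tfrac12(\sigma_A^2-\sigma_L^2),\\
\gamma=\frac{\rho\sigma_A\sigma_L-\sigma_L^2}{\ts^2},\qquad
\sigma_\perp=\frac{\sigma_A\sigma_L\sqrt{1-\rho^2}}{\ts}>0 .
\end{gather*}
Define $B$ by $\ts B=(\sigma_A-\rho\sigma_L)W_1-\sigma_L\sqrt{1-\rho^2}\,W_2$. Without dividends the funding ratio is $ye^{U_t}$, where $U_t=mt+\ts B_t$. The martingale part of $\log X_2$ is $\gamma\ts B+\sigma_\perp B^\perp$, with $B^\perp$ a Brownian motion independent of $B$. In particular $\sigma_L^2=\gamma^2\ts^2+\sigma_\perp^2$.

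With $dD=dD^\pi/X_2$ and $\xi_t=e^{-\delta t}X_2(t)$, this is the model of Section~\ref{S:setup} with
\[
\mu(y)=(m+\tfrac12\ts^2)y,\qquad\sigma(y)=\ts y,\qquad q=\delta-\mu_L,\qquad a_1=\gamma\ts,\qquad a_2=\sigma_\perp .
\]
Then $\hat\mu(y)=(\mu_A-\mu_L)y$, so \eqref{E:standing} holds. On $[\alpha_0,b]$, the function $G$ is a positive multiple of $(y/\alpha_0)^{\zeta_2}-(y/\alpha_0)^{\zeta_1}$, where $\zeta_1<0$ and $\zeta_2>1$ solve
\[
\tfrac12\ts^2\zeta(\zeta-1)+(\mu_A-\mu_L)\zeta=\delta-\mu_L;
\]
see Avanzi et al.\ (2023, Lemma~2.2).

We call $D$ a \emph{funding ratio strategy} if it is adapted to the augmented filtration of $B$. Its dividends per unit of liabilities then depend only on the history of the uncontrolled funding ratio. Barrier strategies are of this kind. The factor of $\xi_t$ that involves $B^\perp$ has mean one and is independent of $B$. Hence \emph{the value of a funding ratio strategy does not change if $a_2$ is replaced by $0$}. This replacement does not affect admissibility, $G$, $c$ or $r$.

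Finally, with $\gamma^\pm=\max\{\pm\gamma,0\}$, put
\begin{equation}\label{E:deltahat}
\hat\delta=\delta-\mu_L+\gamma^+m+\tfrac12(\gamma^+)^2\ts^2 .
\end{equation}

\subsection{Verification of the conditions}

The test is governed by $\mu$ and the value by $\hat\mu$. These now differ, so Lemma~\ref{L:cond1} needs a replacement.

\begin{lemma}\label{L:cond2}
If $m\ge0$, condition \eqref{E:vercond} holds with $\chi(z)=(b/z)^{\gamma^+}$.
\end{lemma}

\begin{proof}
Let $n=m/\ts^2\ge0$, $L=\log(b/\alpha_0)$, $t^*=\log(b/\beta_0^*)\in(0,L)$ and $\nu=(\zeta_2-\zeta_1)/2$. We have $\zeta_1+\zeta_2=-2(n+\gamma)$ and $G''(\beta_0^*)=0$. So on $[\alpha_0,b)$ the function $zG''(z)$ is a positive multiple of $z^{-(1+n+\gamma)}\sinh(\nu\log(z/\beta_0^*))$. At $b-$ it equals $2c_0/(\ts^2b)$. For $z=be^{-t}$ with $0<t\le L$, it follows that
\[
zG''(z)=\frac{2c_0}{\ts^2b}\,e^{(1+n+\gamma)t}\,\frac{\sinh(\nu(t^*-t))}{\sinh(\nu t^*)}
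\le\frac{2c_0}{\ts^2b}\,e^{(1+n+\gamma)t}\Big(1-\frac tL\Big).
\]
Here we used that the ratio of hyperbolic sines is at most $(1-t/t^*)^+$, by convexity of $\sinh$ on $[0,\infty)$. Integrating over $t\in[0,x]$, where $x\le L$, gives
\begin{equation}\label{E:Gbound}
1-G'(be^{-x})\le\frac{2c_0}{\ts^2b}\,e^{(1+\gamma^+)x}\int_0^xe^{nt}\Big(1-\frac tL\Big)dt .
\end{equation}

Since $m\ge0$, the function $t\mapsto w(be^{-t})$ is concave. It equals $1$ at $0$ and $0$ at $L$, so it is at least $1-t/L$. By \eqref{E:I},
\begin{equation}\label{E:hbound}
h(be^{-x})=\frac{2e^x}{\ts^2b}\int_0^xe^{2n(x-t)}w(be^{-t})\,dt
\ge\frac{2e^x}{\ts^2b}\int_0^xe^{n(x-t)}\Big(1-\frac tL\Big)dt .
\end{equation}
The last integral in \eqref{E:hbound} exceeds the integral in \eqref{E:Gbound} by
\[
\int_0^{x/2}\big(e^{n(x-t)}-e^{nt}\big)\frac{x-2t}{L}\,dt\ge0 .
\]
Hence $1-G'(be^{-x})\le c_0e^{\gamma^+x}h(be^{-x})$.
\end{proof}

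In the next two lemmas $a_2$ is either $\sigma_\perp$ or $0$.

\begin{lemma}\label{L:gap}
Let $m\ge0$ and $v^2=(\gamma^-)^2\ts^2+a_2^2$, and let $D$ be admissible. If $r>\hat\delta$, then
\[
J(y;D)\le G(y)+\frac{c_0}{q}\cdot\frac{v^2}{2(r-\hat\delta)} .
\]
If $v=0$ and $r\ge\hat\delta$, then $J(y;D)\le G(y)$.
\end{lemma}

\begin{proof}
We use Lemma~\ref{L:verification} with the function $\chi$ of Lemma~\ref{L:cond2}. Up to ruin, $d(e^{-U_t}Y_t)=-e^{-U_t}dD_t\le0$. So if $Y_t>b$ and $s\le t$, then $b/Y_s\le Y_t/Y_s\le e^{U_t-U_s}$. Put
\[
Z_t=\gamma^+U_t-\log\xi_t-rt,\qquad N_t=\sup_{0\le s\le t}(Z_t-Z_s)\ge0 .
\]
Then $\eta_t\le\xi_te^{N_t}$ on $\{Y_t>b\}$. As $c\ge c_0$ there, Lemma~\ref{L:verification} gives
\begin{equation}\label{E:gap}
J(y;D)-G(y)\le c_0\int_0^\infty\E\big[\xi_t(e^{N_t}-1)\big]\,dt ,
\end{equation}
provided that the right side is finite.

Fix $t$ and let $\mathbb Q$ have density $e^{qt}\xi_t$ on $\F_t$. By Girsanov's theorem, $Z$ is under $\mathbb Q$ a Brownian motion on $[0,t]$ with variance rate $v^2$ and drift
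\[
\gamma^+(m+\gamma\ts^2)+q-\tfrac12(\gamma^2\ts^2+a_2^2)-r=-(r-\hat\delta)-\tfrac12v^2 .
\]
If $v=0$ and $r\ge\hat\delta$, then $N_t=0$, and we are done. Suppose that $v>0$ and $r>\hat\delta$. By time reversal, $N_t$ has the same $\mathbb Q$-law as $\sup_{s\le t}Z_s$. It is therefore stochastically smaller than an exponential variable with rate $1+2(r-\hat\delta)/v^2$. Hence
\[
\E\big[\xi_t(e^{N_t}-1)\big]=e^{-qt}\,\E^{\mathbb Q}\big[e^{N_t}-1\big]\le e^{-qt}\frac{v^2}{2(r-\hat\delta)} ,
\]
and \eqref{E:gap} gives the result.
\end{proof}

\begin{lemma}\label{L:cheap}
For any sign of $m$, condition \eqref{E:cheap} holds in each of the following cases: (a) $a_2>0$; (b) $a_2=0$ and $\gamma<0$; (c) $a_2=0$, $\gamma\ge0$ and $r<\hat\delta$.
\end{lemma}

\begin{proof}
Before ruin, $\bar Y_t=b\exp(U_t-\sup_{s\le t}U_s)$. With $q'=q+\gamma m+\frac12(\gamma^2\ts^2+a_2^2)$, we also have
\[
\xi_t=\exp\big(-q't+\gamma U_t+a_2B_t^\perp\big).
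\]
In each case there are $t_1\in(0,T)$, $u>0$ and $u'\in\mathbb R$ such that
\begin{equation}\label{E:target}
\exp(-q't_1+\gamma u+a_2u')<k(t_1).
\end{equation}
In case (a), take $u'$ negative and large in absolute value. In case (b), take $u$ large. In case (c) we have $q'=\hat\delta>r$; take $t_1$ small and then $u$ small.

Let $d>0$. With positive probability, $(U_s,B_s^\perp)$ stays within distance $d$ of $(s/t_1)(u,u')$ for all $s\le t_1$. On this event the drawdown of $U$ is at most $2d$, so for small $d$ there is no ruin by time $t_1$. Let $t$ be a time at which $U$ attains its maximum over $[0,t_1]$. Then $\bar Y_t=b$ and $t_1-t\le2dt_1/u$. Thus $(t,U_t,B_t^\perp)$ is within a constant multiple of $d$ from $(t_1,u,u')$. For small $d$, \eqref{E:target} and continuity give $t>0$ and $\xi_t<k(t)$.
\end{proof}

\subsection{Optimality of the barrier on the funding ratio}

\begin{theorem}\label{T:AL}
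Consider the asset and liability model under \eqref{E:ALassume} and the test \eqref{E:test}. Assume that $\alpha_1>\beta_0^*$, and let $y>\alpha_0$.
\begin{enumerate}
\item We have $J^*(y)>G(y)$. No barrier strategy is optimal, and neither is any strategy whose payments never leave the funding ratio below $\alpha_1$.
\item Let $m\ge0$. The barrier $\alpha_1$ is optimal among admissible funding ratio strategies if and only if
\[
\rho\sigma_A\ge\sigma_L\qquad\text{and}\qquad f'(T)\ge\hat\delta f(T).
\]
\item Let $m\ge0$ and $r>\hat\delta$. Then
\[
J^*(y)-G(y)\le\Big(G(\alpha_1)-\frac{\mu_A-\mu_L}{\delta-\mu_L}\,\alpha_1\Big)\frac{\sigma_L^2-(\gamma^+)^2\ts^2}{2(r-\hat\delta)} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Since $a_2=\sigma_\perp>0$, Lemmas~\ref{L:cheap}(a) and~\ref{L:improve} give $J^*(y)>G(y)$. The rest of Part 1 follows from Lemma~\ref{L:value}.

For Part 2 we may set $a_2=0$. The condition $\rho\sigma_A\ge\sigma_L$ is the same as $\gamma\ge0$. If $\gamma\ge0$ and $r\ge\hat\delta$, Lemma~\ref{L:gap} applies with $v=0$. Otherwise case (b) or (c) of Lemma~\ref{L:cheap} applies, and Lemma~\ref{L:improve} gives a better funding ratio strategy.

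Part 3 is Lemma~\ref{L:gap} with $a_2=\sigma_\perp$. In that case $v^2=\sigma_L^2-(\gamma^+)^2\ts^2$, and $c_0/q$ is the factor in parentheses.
\end{proof}

\begin{remark}
If $\sigma_L=0$, the deflator is $e^{-(\delta-\mu_L)t}$ and the drift is linear. Theorem~\ref{T:diffusion} then applies for any sign of $m$, and the barrier is optimal if and only if $r\ge\delta-\mu_L$. By Part 1, any liability risk that is independent of the funding ratio destroys this exact optimality. When $\gamma\ge0$, the numerator in Part 3 is $\sigma_\perp^2$, the variance rate of that risk.
\end{remark}

\section{Numerical illustrations}\label{S:num}

\subsection{The impact of the horizon and of the tolerance}

The criteria are explicit when $m=0$. The time of ruin from the barrier then has the law of the exit time of $\ts B$ from $(-L,L)$, where $L=\log(\alpha_1/\alpha_0)$. Let $z=L/(\ts\sqrt T)$, and let $\bar\Phi$ be the standard normal tail. The method of images gives
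\[
\varepsilon=4\sum_{j\ge0}(-1)^j\,\bar\Phi\big((2j+1)z\big),\qquad
f(s)\propto s^{-3/2}\sum_{j\ge0}(-1)^j(2j+1)\,e^{-(2j+1)^2z^2T/(2s)} .
\]
So $rT$ depends only on $\varepsilon$, and it equals $(z^2-3)/2$ up to a term of order $z^2e^{-4z^2}$. Rounded values are as follows.
\begin{center}
\begin{tabular}{|c|r|r|r|r|r|}
\hline
$\varepsilon$ & $0.5\%$ & $1\%$ & $5\%$ & $10\%$ & $20\%$\\ \hline
$z$ & $3.023$ & $2.807$ & $2.241$ & $1.960$ & $1.645$\\ \hline
$rT$ & $3.07$ & $2.44$ & $1.01$ & $0.42$ & $-0.15$\\ \hline
\end{tabular}
\end{center}
A one-year test at $0.5\%$ has $r\approx3.07$, far above any realistic discount rate. At a tolerance of $20\%$ we have $r<0$, so a binding test can be exploited at every horizon and every discount rate.

\subsection{The impact of random liabilities}

Take $\alpha_0=1$, $\mu_A=0.0448$, $\mu_L=0.04$, $\delta=0.08$, $\sigma_A=0.10$, $\sigma_L=0.02$ and $\rho=0.5$. Then $m=0$, $\gamma=1/14$, $\hat\delta\approx0.040$, $\sigma_\perp^2\approx3.6\times10^{-4}$ and $\beta_0^*\approx1.13$.

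For $T=1$ and $\varepsilon=0.5\%$ we get $\alpha_1\approx1.32$, so the test binds. By Theorem~\ref{T:AL}, this barrier is optimal among funding ratio strategies. A strategy that also watches the liabilities does strictly better, but by less than $0.006\%$ of $G(\alpha_1)$. Here the fixed level of Avanzi et al.\ (2023) is a very accurate substitute for the test.

For $\varepsilon=5\%$, the test binds at every horizon $T\ge1$. The barrier $\alpha_1$ is then optimal among funding ratio strategies for horizons up to about $25$ years, and not beyond.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Avanzi, B., Chen, P., Henriksen, L.F.B., Wong, B., 2023. On the surplus management of funds with assets and liabilities in presence of solvency requirements. \emph{Scandinavian Actuarial Journal}. arXiv:2203.05139.
\item Avanzi, B., Wong, B., Zhu, J., 2026. Balancing shareholder value and financial stability under a reduced-form liquidation model. arXiv:2606.28706.
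\item Bai, L., Hunting, M., Paulsen, J., 2012. Optimal dividend policies for a class of growth-restricted diffusion processes under transaction costs and solvency constraints. \emph{Finance and Stochastics} 16.
\item Christensen, S., Lindensj\"o, K., 2022. Moment-constrained optimal dividends: precommitment and consistent planning. \emph{Advances in Applied Probability} 54. arXiv:1909.10749.
\item Decamps, M., De Schepper, A., Goovaerts, M., 2009. Spectral decomposition of optimal asset--liability management. \emph{Journal of Economic Dynamics and Control} 33.
\item Gerber, H.U., Shiu, E.S.W., 2003. Geometric Brownian motion models for assets and liabilities: from pension funding to optimal dividends. \emph{North American Actuarial Journal} 7(3).
\item Grandits, P., 2015. An optimal consumption problem in finite time with a constraint on the ruin probability. \emph{Finance and Stochastics} 19.
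\item He, L., Hou, P., Liang, Z., 2008. Optimal control of the insurance company with proportional reinsurance policy under solvency constraints. \emph{Insurance: Mathematics and Economics} 43.
\item Hern\'andez, C., Junca, M., Moreno-Franco, H., 2018. A time of ruin constrained optimal dividend problem for spectrally one-sided L\'evy processes. \emph{Insurance: Mathematics and Economics} 79. arXiv:1608.02550.
\item Hipp, C., 2003. Optimal dividend payment under a ruin constraint: discrete time and state space. \emph{Bl\"atter der DGVFM} 26.
\item Karlin, S., McGregor, J., 1959. Coincidence probabilities. \emph{Pacific Journal of Mathematics} 9.
\item Kent, J.T., 1980. Eigenvalue expansions for diffusion hitting times. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 52.
\item Lindensj\"o, K., Lindskog, F., 2020. Optimal dividends and capital injection under dividend restrictions. \emph{Mathematical Methods of Operations Research} 92. arXiv:1902.06294.
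\item Marcet, A., Marimon, R., 2019. Recursive contracts. \emph{Econometrica} 87.
\item Paulsen, J., 2003. Optimal dividend payouts for diffusions with solvency constraints. \emph{Finance and Stochastics} 7.
\item Shreve, S.E., Lehoczky, J.P., Gaver, D.P., 1984. Optimal consumption for general diffusions with absorbing and reflecting barriers. \emph{SIAM Journal on Control and Optimization} 22.
\end{list}

\appendix
\section{Proof of Lemma~\ref{L:ruin}}\label{A:ruin}

The equation and the boundary conditions for $\psi$ form the backward equation of a diffusion absorbed at $\alpha_0$ and reflected at $\beta$. Smoothness for $s>0$ is standard, since the coefficients are smooth and $\sigma>0$. Let $0<\lambda_1<\lambda_2<\cdots$ be the eigenvalues of $-\A$ with boundary conditions $u(\alpha_0)=0$ and $u'(\beta)=0$.

\emph{Part 1.} We use the following result of Kent (1980): the passage time from the reflecting boundary $\beta$ to $\alpha_0$ has the law of $\sum_jE_j/\lambda_j$, where the $E_j$ are independent standard exponential variables and $\sum_j1/\lambda_j<\infty$. Exponential laws are log-concave, and log-concavity is preserved by convolution and by weak limits. So $f$ is log-concave. With $V=\sum_{j\ge2}E_j/\lambda_j$, we have
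\[
f(s;\beta)=\lambda_1\E\big[e^{-\lambda_1(s-V)};V\le s\big].
\]
The probability $\Prob(V\le s)$ is positive for every $s>0$ and tends to $0$ as $s\downarrow0$. Hence $f>0$ and $f(0+;\beta)=0$.

\emph{Part 2.} Let $\varphi$ be the eigenfunction for $\lambda_1$ with $\varphi(\beta)=1$. It is positive on $(\alpha_0,\beta]$. With $\beta$ in place of $b$ in \eqref{E:I}, we have $\varphi'=\lambda_1I\varphi\ge0$. Since $\A\varphi\le0=\A w$ and the two functions have the same boundary values, $\varphi\ge w$.

Fix $t>0$ and let $u(z)=\psi(t,z;\beta)\ind{z>\alpha_0}$. This function is non-increasing on $(\alpha_0,\beta]$, because a path must pass through all lower levels before ruin. So
\[
F(z,z')=u(z)\varphi(z')-\varphi(z)u(z')
\]
is antisymmetric, and it is non-negative for $\alpha_0\le z\le z'\le\beta$.

We now use the path-switching argument of Karlin and McGregor (1959). Let $Y$ and $Y'$ be independent surplus processes under the barrier $\beta$, started at $y$ and $\beta$ and stopped at ruin. The event that they have met by time $s$ contributes nothing to $\E F(Y_s,Y_s')$, by the strong Markov property and antisymmetry. On its complement, $Y_s<Y_s'$. Hence $\E F(Y_s,Y_s')\ge0$.

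We have $\E\varphi(Y_s)=e^{-\lambda_1s}\varphi(y)$ and $\E u(Y_s)=\psi(s+t,y;\beta)-\psi(s,y;\beta)$, and likewise for $Y'$. By independence,
\[
\psi(s+t,y;\beta)-\psi(s,y;\beta)\ge\varphi(y)\big(\psi(s+t,\beta;\beta)-\psi(s,\beta;\beta)\big).
\]
Divide by $t$, let $t\downarrow0$ and use $\varphi\ge w$.

\emph{Part 3.} Let $\beta'>\beta$. A surplus started at the barrier $\beta'$ needs a positive time to reach $\beta$. From then on, by the comparison theorem for reflected equations, it is ruined no sooner than it would be under the barrier $\beta$. Since $f>0$, this gives $\psi(T,\beta';\beta')<\psi(T,\beta;\beta)$.

For $\lambda>0$, the Laplace transform of the time of ruin from the barrier $\beta$ is $1/g(\alpha_0)$, where $\A g=\lambda g$, $g(\beta)=1$ and $g'(\beta)=0$. It is continuous in $\beta$ and tends to $1$ as $\beta\downarrow\alpha_0$. As the time of ruin has no atoms, $\psi(T,\beta;\beta)$ is continuous in $\beta$, and it tends to $1$ as $\beta\downarrow\alpha_0$.

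Finally, let $x=1+y-\alpha_0$, $\bar x=1+\beta-\alpha_0$ and $g(y)=1/x+x/\bar x^2$. Then $g'(\beta)=0$, $g(\alpha_0)\ge1$ and $g(\beta)=2/\bar x$. On $[\alpha_0,\beta]$ we have $|g'|\le g/x$ and $g''\le2g/x^2$. Since $\mu$ and $\sigma$ grow at most linearly, $\A g\le Cg$ for a constant $C>0$ that does not depend on $\beta$. So $e^{-Ct}g(Y_t)$ is a supermartingale up to ruin, and
\[
\psi(T,\beta;\beta)\le\frac{2e^{CT}}{\bar x}\longrightarrow0\qquad\text{as }\beta\to\infty .
\]
This completes the proof. \qed

\end{document}
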